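\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\M}{\mathcal{M}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\F}{\boldsymbol{F}}
\newcommand{\Lie}{\operatorname{Lie}}

\title{Whole-Body Trackability of the Three-Dimensional Magnetic Head Flagellated Swimmer under Unconstrained Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A microswimmer made of a magnetic head and a passive elastic flagellum of $N$ links has $2N+6$ degrees of freedom in space, while a uniform magnetic field supplies only two torques. We prove that these two torques control the whole body. The model is that of resistive force theory, with $N\ge2$, a flagellar drag ratio strictly between $1$ and $4$, and no bound on the field amplitude. Every continuous motion of the position, the orientation and all the links can be tracked with any accuracy and with exact endpoints, provided that the endpoints avoid an exceptional set of codimension at least two. This set contains no nearly straight state. For almost every radius and transverse drag of the head it is empty, and the swimmer is then small-time globally controllable. Tracking persists in any smooth background flow, for endpoints outside a set of codimension at least two.
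\end{abstract}

\section{Introduction}
A simple way to build a swimming microrobot is to attach an elastic filament to a small magnet. An external field shakes the magnet, the filament bends, and the device moves \cite{oulmas,faris}. It carries no motor, so that its shape responds to the operator only through elasticity and viscous drag. Under Resistive Force Theory (RFT), with the filament divided into $N$ rigid links, it becomes a control-affine system with three inputs.

Controllability is known for three-dimensional $N$-link swimmers whose joints are driven directly \cite{marchello}. For planar swimmers made of two or three magnetized links, there are local or partial controllability results \cite{gp,bent,moreau} as well as local obstructions \cite{glmp}. Palazzolo, Binois and Giraldi \cite{pbg} considered the case where only the head is magnetic. They obtained an obstruction to small-time local controllability for the planar $2$-link swimmer, and observed numerically that its head can nevertheless follow prescribed curves; further simulations are reported in \cite{pbg2}. They left open the three-dimensional problem and the effect of a background flow. The numerical finding of \cite{faris}, that non-planar strokes are faster than planar ones, suggests that the third dimension matters.

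In this paper, we show that in space the swimmer can track a prescribed motion of its entire body, at any prescribed speed. This holds for all $N\ge2$, all drag ratios in $(1,4)$ and all positive values of the other parameters. The field amplitude is unconstrained, and the two endpoints of the motion must avoid a small exceptional set, which is empty for almost every head. The main step is a Lie rank condition for the control vector fields alone. Passing from such a condition to tracking is classical \cite{haynes}. The condition itself is not automatic for a chain driven from one end: in the snake charmer algorithm, the links move by a common M\"obius transformation, and the orbits have bounded dimension however long the chain is \cite{hausmann,hr}.

Since the dimension grows with $N$, the brackets cannot be checked by a finite symbolic computation. Instead, we complexify the model and send all but two of its unit vectors to infinity. The limit is an explicit system in dimension four. As in \cite{hausmann}, the unit vectors move by M\"obius vector fields, so that one of them can be compactified. The compact lines obtained in this way carry information from the limit back to the swimmer.

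Section~\ref{sec:model} describes the model and Section~\ref{sec:frame} collects the definitions and classical tools. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:concl} concludes. Two linear controllability tests are given in the Appendices.

\section{Mathematical Modeling}\label{sec:model}
We use the three-dimensional model of \cite{pbg}, written without angular coordinates. As in that paper, self-intersections are not excluded.

\subsection{Swimmer's parametrization}
The head has radius $r$, center $X$, orientation $R^h\in SO(3)$ and angular velocity $\Omega$. Its axis $e_0$ is the first column of $R^h$, and its magnetic moment is $me_0$. The links have length $l$ and directions $e_1,\dots,e_N\in\Sph$. The joints and the points of link $j$ are
\[
X^1=X-re_0,\qquad X^{j+1}=X^j-le_j,\qquad x^j(s)=X^j-se_j\quad(0\le s\le l).
\]
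The state is
\[
\p=(X,R^h,e_1,\dots,e_N)\in\M:=\R^3\times SO(3)\times(\Sph)^N .
\]
It is \emph{collinear} if $e_j=\pm e_0$ for all $j$, and \emph{straight} if $e_j=e_0$ for all $j$. Rotation of the head alone about $e_0$ is called \emph{roll}. We set $P_j=e_je_j^\top$.

\subsection{Swimmer dynamics}
The power dissipated by the RFT drag is
\[
r\big(k^h_\parallel|P_0\dot X|^2+k^h_\perp|(I-P_0)\dot X|^2\big)+r^3k_r|\Omega|^2
+\sum_{j=1}^N\int_0^l\big(k_\parallel|P_j\dot x^j|^2+k_\perp|(I-P_j)\dot x^j|^2\big)\,ds .
\]
All parameters are positive, so this is a Riemannian metric on $\M$. Distances and gradients refer to it. The joint torques $k_{\rm el}\,e_j\times e_{j-1}$ derive from the energy
\[
\mathcal E=k_{\rm el}\sum_{j=1}^N(1-e_{j-1}\cdot e_j),
\]
and the field $B=(u_1,u_2,u_3)$ exerts the torque $me_0\times B$ on the head. By the principle of virtual work, the force and torque balances of \cite{pbg} are equivalent to
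\begin{equation}\label{eq:sys}
\dot\p=-\nabla(\mathcal E-mB\cdot e_0)=:\F_0(\p)+u_1\F_1(\p)+u_2\F_2(\p)+u_3\F_3(\p).
\end{equation}
These vector fields are analytic and complete. They commute with translations and with roll, so that \eqref{eq:sys} induces a system on $(\Sph)^{N+1}$.

In a background flow the drag acts on relative velocities. This adds to \eqref{eq:sys} a term $\F_{\rm ext}(t,\p)$ and leaves $\F_1,\F_2,\F_3$ unchanged. The same is true of gravity, or of a different elastic law.

\section{Theoretical Framework}\label{sec:frame}

\subsection{Preliminaries}
\begin{assumption}\label{ass}
The flagellum satisfies $N\ge2$ and $k_\parallel<k_\perp<4k_\parallel$.
\end{assumption}
The slender-body value of $k_\perp/k_\parallel$ is $2$, and the fitted value used in \cite{pbg} is $0.81/0.35$. Nothing is required of the head. Its drag may be anisotropic, as in \cite{pbg}, or isotropic, as in \cite{pbg2}.

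\subsection{Notations}
For a family $\mathcal F$ of vector fields, $\Lie_{\p}\mathcal F$ is the span at $\p$ of its elements and their iterated brackets. The family is \emph{bracket generating} at $\p$ if this is the whole tangent space.

The dot product is extended bilinearly to $\C^3$, and $a^\perp$ refers to this product. A pair of vectors is viewed as an element $\psi$ of $\C^2\otimes\C^3$. Rows of length two and $2\times2$ matrices act on the first factor, and $P_j$ acts on the second. For $a\in\C^3$ we have $\psi\cdot a\in\C^2$.

\subsection{Definitions}
\begin{definition}
A continuous path $\p_{\rm ref}:[0,T]\to\M$, $T>0$, is \emph{trackable} if, for every $\varepsilon>0$, there is a piecewise constant field $B:[0,T]\to\R^3$ whose trajectory from $\p(0)=\p_{\rm ref}(0)$ satisfies
\[
\p(T)=\p_{\rm ref}(T),\qquad \max_{0\le t\le T}\operatorname{dist}\big(\p(t),\p_{\rm ref}(t)\big)<\varepsilon .
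\]
\end{definition}

\begin{definition}
The system is \emph{small-time globally controllable} if every state can be steered exactly to every other state in every time $T>0$.
\end{definition}

\subsection{Theorems}
\begin{theorem}[see \cite{nagano,sussmann,jurdjevic}]\label{thm:classic}
Let $\mathcal F$ be a family of analytic vector fields.
\begin{enumerate}
\item (Nagano) Its orbits are connected immersed analytic submanifolds, with tangent spaces $\Lie_{\p}\mathcal F$.
\item (Krener) For every $\varepsilon>0$, the set reached from $\p$ by forward flows in time at most $\varepsilon$ has nonempty interior in the orbit of $\p$.
\item (Chow--Rashevskii, Sussmann) Suppose that $\mathcal F=-\mathcal F$ is bracket generating on a connected open set $\mathcal U$, and let $\p,\p'\in\mathcal U$. There are $f_1,\dots,f_k\in\mathcal F$ and $s^*\in(0,\infty)^k$ such that $s\mapsto e^{s_kf_k}\cdots e^{s_1f_1}\p$ is a submersion at $s^*$ with value $\p'$, and the corresponding trajectory stays in $\mathcal U$.
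\end{enumerate}
\end{theorem}
The first item also holds for holomorphic distributions, whose orbits are complex submanifolds. From complex geometry \cite{gh} we use B\'ezout's theorem, Hartogs' extension theorem, and the following two facts on a smooth variety. The polar set of a rational differential form is a union of hypersurfaces. A rational distribution, that is, a rational section of a Grassmann bundle of tangent planes, is regular outside a set of codimension at least two.

\section{Main Result}\label{sec:main}
Let $S\subset\M$ be the set where $\{\F_1,\F_2,\F_3\}$ is not bracket generating. The drift $\F_0$ plays no part in its definition.

\begin{theorem}\label{thm:rank}
Under Assumption~\ref{ass}, $S$ is a real algebraic subset of $\M$ of codimension at least two.
\end{theorem}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there is a closed set $\Sigma\subset S$ with the following properties.
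\begin{enumerate}
\item Every continuous path in $\M$ with endpoints outside $\Sigma$ is trackable by \eqref{eq:sys}.
\item The set $\Sigma$ contains no state with $\mathcal E<2k_{\rm el}$. In particular, it contains no straight state.
\item The other parameters being fixed, $\Sigma$ is empty for almost every $(r,k^h_\perp)$. In that case every continuous path is trackable, and \eqref{eq:sys} is small-time globally controllable.
\item If any $C^1$ term $\F_{\rm ext}(t,\p)$ is added to \eqref{eq:sys}, every continuous path with endpoints outside $S$ remains trackable.
\end{enumerate}
\end{theorem}

Only the endpoints are restricted, and the path may cross $S$. The bound on the codimension is what makes the result global, since an invariant hypersurface could separate the state space.

The third dimension is essential. In planar motion all control fields are multiples of a single nonvanishing field. A local first integral of that field varies at a rate bounded independently of $B$, so that fast paths crossing its level sets are not trackable. Some anisotropy is also needed: if $k_\parallel=k_\perp$ and $k^h_\parallel=k^h_\perp$, the drag-weighted center of the swimmer cannot move. Theorem~\ref{thm:main} is compatible with the obstruction of \cite{pbg}, which concerns planar and bounded fields.

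\section{Proof}\label{sec:proof}
We first write the control distribution in polynomial form. We then prove that no invariant foliation or hypersurface can depend on the direction of the head (Proposition~\ref{prop}). Letting the successive links play the role of the head gives Theorem~\ref{thm:rank}, from which Theorem~\ref{thm:main} is deduced.

\subsection{The control distribution}
Choose units in which $l=1$ and $k_\perp=6$. Then $c:=k_\parallel\in(3/2,6)$. The rank two distribution $\Delta=\operatorname{Span}(\F_1,\F_2,\F_3)$ consists of the motions of the swimmer without springs, under a torque on the head orthogonal to $e_0$.

Let $v_j=\dot X^j$, and let $f_j$ be the force exerted on link $j$ at $X^j$, with $f_{N+1}=0$. For link $j$, the components along $e_j$ satisfy $v_j=v_{j+1}$ and $f_j=f_{j+1}+cv_j$. The orthogonal components satisfy $f_j=2v_j+v_{j+1}$ and $-f_{j+1}=v_j+2v_{j+1}$. Define
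\[
A_\parallel=\begin{pmatrix}1&0\\c&1\end{pmatrix},\qquad
A_\perp=-\begin{pmatrix}2&1\\3&2\end{pmatrix},\qquad
D=A_\parallel-A_\perp=\begin{pmatrix}3&1\\c+3&3\end{pmatrix},
\]
and note that $\det D=6-c\ne0$. We use the tip $x=X^{N+1}$ as the position variable. With $\psi_j=(v_j,f_j)$ and $\dot e_j=v_j-v_{j+1}$, the motion of the flagellum is determined by the tip velocity $w$:
\begin{equation}\label{eq:tail}
\dot x=w,\quad \psi_{N+1}=(w,0),\quad \psi_j=(A_\perp+DP_j)\psi_{j+1},\quad \dot e_j=-(I-P_j)(3,1)\psi_{j+1}\quad(1\le j\le N).
\end{equation}
Set $\mu_\parallel=1/(rk^h_\parallel)$ and $\mu_\perp=1/(rk^h_\perp)$. The force balance of the head and the relation $r\dot e_0=\dot X-v_1$ give
\begin{equation}\label{eq:head}
C\psi_1\cdot e_0=0,\qquad \dot e_0=(I-P_0)H\psi_1,\qquad\text{where } C=(1,\mu_\parallel),\quad H=-\tfrac1r(1,\mu_\perp).
\end{equation}
The axial torque balance is $\Omega\cdot e_0=0$.

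The number $v_j\cdot f_j$ is the power dissipated by links $j,\dots,N$, which is positive if $w\ne0$. Hence, for a row $\Lambda$ with positive entries, $\Lambda\psi_j\cdot f_j>0$, and
\begin{equation}\label{eq:inv}
w\mapsto\Lambda\psi_j\ \text{ is invertible at every real state}\qquad(1\le j\le N).
\end{equation}
In particular $K:w\mapsto C\psi_1$ is invertible. The equations above therefore have a two-dimensional space of solutions, which is $\Delta$.

We now forget the roll and complexify. Let
\[
Q=\{e\in\C^3:e\cdot e=1\},\qquad Y=\C^3\times Q^{N+1},\qquad Y^\circ=\{\det K\ne0\}.
\]
Equations \eqref{eq:tail}--\eqref{eq:head} define a rank two algebraic distribution on $Y^\circ$, again denoted by $\Delta$. It is spanned by the polynomial fields given by $w=a\times K^\top e_0$, with $a\in\R^3$.

An \emph{invariant structure} is either an involutive rational distribution on $Y$ containing $\Delta$, or an irreducible algebraic hypersurface of $Y$ that meets $Y^\circ$ and to which $\Delta$ is tangent. It \emph{ignores} $e_j$ if the fibers of the projection forgetting $e_j$ are tangent to it. It is then pulled back by this projection from an involutive rational distribution or from an irreducible hypersurface.

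\begin{proposition}\label{prop}
Let $N\ge2$, $3/2<c<6$ and $r,\mu_\parallel,\mu_\perp>0$. Every invariant structure ignores $e_0$.
\end{proposition}

The next three subsections prove this proposition.

\subsection{A limit system in dimension four}
We distinguish \textbf{Case A}, where $\mu_\parallel\ne\mu_\perp$ and we set $q=0$, from \textbf{Case B}, where $\mu_\parallel=\mu_\perp$ and we set $q=1$.

We keep the variable $e:=e_{q+1}\in Q$, and let $e_q=E/\tau$ range over the projective quadric
\[
\bar Q=\{[\tau:E]:E\cdot E=\tau^2\}\simeq\PP^1\times\PP^1 .
\]
The other variables are rescaled by a complex parameter $\varepsilon$:
\[
\tilde x=\varepsilon x,\qquad \nu_j=\varepsilon e_j,\qquad \nu_j\cdot\nu_j=\varepsilon^2\qquad(j\ne q,q+1).
\]
Allowing $\varepsilon=0$, with all $\nu_j\ne0$, we obtain a smooth variety $\mathcal Y$ on which $\varepsilon$ is a submersion. Each slice with $\varepsilon\ne0$ contains a dense open copy of $Y$.

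At $\varepsilon=0$ we fix \emph{reference values} of the rescaled variables. We take $\tilde x=0$ and $\nu_j\cdot\nu_{j+1}\ne0$ for $q+2\le j<N$. In Case B with $N\ge3$ we also take $\nu_0=\nu_3$. Let $\nu^*=\nu_2$ in Case A and $\nu^*=\nu_0$ in Case B.

For $e\in Q^*:=\{e\in Q:e\cdot\nu^*\ne0\}$, define the frame
\[
\nu=\frac{\nu^*}{e\cdot\nu^*},\qquad \nu'=e-\frac\nu2,\qquad n=\sqrt{-1}\;\nu\times\nu' .
\]
Then $\nu\cdot\nu'=n\cdot n=1$, and the other products vanish. In the coordinates $\xi=E\cdot\nu$, $\eta=E\cdot\nu'$, $\delta=E\cdot n$, the quadric $\bar Q$ is $\tau^2=2\xi\eta+\delta^2$.

Let $\rho_j=A_\perp^{N+1-j}(1,0)^\top$, and let $\rho=(1,z)^\top$ be proportional to $\rho_{q+1}$. The slopes are obtained from $3/2$ by iterating $z\mapsto(3+2z)/(2+z)$, so $3/2\le z<\sqrt3$. Define the rows
\[
U=H,\quad V=C\quad\text{(Case A)};\qquad U=-(3,1),\quad V=CD,\quad W=CA_\perp\quad\text{(Case B)}.
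\]
Multiplying $C$ by a positive number, we arrange that $V\rho=1$. Finally, set
\[
b_0=U\rho\ne0,\qquad b_1=3-z\in(0,3/2].
\]
The rows $U,V$ are independent in both cases. In Case B the rows $U,W$ are also independent, because $-(3,1)=-(1,0)D=(3,-1)A_\perp$. Moreover
\begin{equation}\label{eq:VW}
W\rho\ne0,\qquad V+2W=C(A_\parallel+A_\perp)\ne0,
\end{equation}
since $W$ has negative entries and the second column of $A_\parallel+A_\perp$ is $(-1,-1)^\top$.

\begin{lemma}\label{lem:limit}
There is a finite set of values of $[\tau:\xi:\eta:\delta]$ outside which the following holds. Near the reference values, with $e\in Q^*$, $\Delta$ is locally spanned by two fields that are holomorphic on $\mathcal Y$. On $\{\varepsilon=0\}$ they move only $e_q$ and $e$. At the reference values, their span is given by
\begin{gather}
\dot e=\ell(\nu-e)+b_1sn,\label{eq:frame}\\
\dot\tau=\alpha\xi+\beta\eta+b_0s\delta,\quad
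\dot\xi=\beta\tau+\ell\xi,\quad
\dot\eta=\alpha\tau-\ell\eta+b_1s\delta,\quad
\dot\delta=s(b_0\tau-b_1\xi).\label{eq:red}
\end{gather}
Here $(g,s)\in\C^2\times\C$ is an input, $\alpha=UJg$ for a fixed matrix $J$, $\beta=Ug$, and $\ell$ is a nonzero linear form in $g$. The input is subject to
\begin{equation}\label{eq:con}
(VJg)\xi+(Vg)\eta+s\delta=\sigma\tau^2,\qquad
\begin{cases}\sigma=0&\text{in Case A},\\ Wg+\sigma\xi=0&\text{in Case B},\end{cases}
\end{equation}
for some $\sigma\in\C$. Furthermore,
\begin{equation}\label{eq:key}
\alpha\ne0\quad\text{and}\quad b_0\alpha\ne b_1\ell\qquad\text{whenever } g\ne0 \text{ and } Ug=0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Rescaled links.} For $q+2\le j\le N$, introduce $\sigma_j\in\C^2$ and write the recursion as
\[
\psi_j=A_\perp\psi_{j+1}+D\sigma_j\otimes\nu_j,\qquad \psi_{j+1}\cdot\nu_j=\varepsilon^2\sigma_j .
\]
For $j=N$ we take the second entry of $\sigma_N$ equal to zero, so that the last equation is scalar. This is a linear system in $w$ and the $\sigma_j$, with holomorphic coefficients and three more unknowns than equations. We claim that, at the reference values, $\psi_j$ maps the solutions of the equations of index at least $j$ isomorphically onto the three-dimensional space
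\[
\rho_j\otimes\nu_j^\perp+\C^2\otimes\nu_j .
\]

For $j=N$ we have $w\in\nu_N^\perp$. The claim holds because $(2,3)$ and $(3,c+3)$ are independent for $c\ne3/2$. Assume it for $j+1$. Since $\nu_j\cdot\nu_{j+1}\ne0$, the equation $\psi_{j+1}\cdot\nu_j=0$ says that $\psi_{j+1}$ is a multiple of $\rho_{j+1}\otimes(\nu_j\times\nu_{j+1})$. As $\sigma_j$ is free and $D$ is invertible, the claim follows for $j$.

\emph{Link $q+1$.} If $N\ge q+2$, we thus have $\psi_{q+2}=D^{-1}g\otimes\nu+sA_\perp^{-1}\rho\otimes n$ with arbitrary $(g,s)$. One more step of \eqref{eq:tail} gives \eqref{eq:frame} and
\begin{equation}\label{eq:psi}
\psi_{q+1}=Jg\otimes\nu+g\otimes\nu'+s\rho\otimes n,
\end{equation}
where
\begin{equation}\label{eq:J}
\ell=-(1,0)g,\qquad J=\big(A_\perp+\tfrac12D\big)D^{-1}=\frac1{2(6-c)}\begin{pmatrix}c&-2\\4c-6&-c\end{pmatrix}.
\end{equation}
Write $U=\kappa(1,\mu)$ with $\kappa<0<\mu$. For $g=(-\mu,1)^\top$ we find
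\begin{equation}\label{eq:sign}
\ell=\mu>0,\qquad b_0\alpha=-\kappa^2(1+\mu z)\,\frac{1+c\mu+(2c-3)\mu^2}{6-c}<0,
\end{equation}
which proves \eqref{eq:key}.

There remains Case B with $N=2$, where $z=3/2$. Write $w=w_1e+w_2(\nu-e)-\frac s2n$. Then \eqref{eq:frame} and \eqref{eq:psi} hold with
\[
g=w_1\binom1c+w_2\binom23,\qquad 2Jg=w_1\binom1c-w_2\binom23,\qquad \ell=-3w_2 .
\]
If $Ug=0$ and $g\neq0$, then $w_2\ne0$ and $\alpha=9w_2$. Since $b_0=-9/2$ and $b_1=3/2$, \eqref{eq:key} holds again.

\emph{Motion of $e_q$.} The equation $\dot e_q=(I-P_q)a$, with $a=U\psi_{q+1}$, extends to $\bar Q$ as $\dot\tau=a\cdot E$, $\dot E=\tau a$. By \eqref{eq:frame}, the frame moves according to
\begin{equation}\label{eq:move}
\dot\nu=\ell\nu,\qquad \dot\nu'=-\ell\nu'+b_1sn,\qquad \dot n=-b_1s\nu .
\end{equation}
With $a=\alpha\nu+\beta\nu'+b_0sn$, this gives \eqref{eq:red}.

\emph{The constraint.} In Case A it reads $V\psi_1\cdot E=0$. In Case B we introduce one more unknown $\sigma$ by $V\psi_2\cdot E=\sigma\tau^2$. Then $C\psi_1=W\psi_2+\sigma E$, and the constraint is $(W\psi_2+\sigma E)\cdot\nu_0=0$. At the reference values these equations become \eqref{eq:con}.

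They can fail to have full rank only if $\delta=0$. In Case A one also needs $\xi VJ+\eta V=0$. In Case B one needs $\xi=0$ or $\xi VJ+\eta(V+2W)=0$. Since $V\ne0$, and by \eqref{eq:VW}, this leaves finitely many points. Elsewhere the complete linear system has full rank, and its solutions form a holomorphic bundle of rank two nearby.

Finally, $\dot{\tilde x}=\varepsilon w$ and $\dot\nu_j=\varepsilon(v_j-v_{j+1})$ for $j\ge q+2$. In Case B, $\dot\nu_0$ is a constant multiple of $\varepsilon(W\psi_2+\sigma E)$. These velocities are holomorphic and vanish at $\varepsilon=0$.
\end{proof}

\subsection{Controllability of the limit system}
Equations \eqref{eq:red}--\eqref{eq:con} form a closed system on $\bar Q$, which we call the reduced system.

\begin{lemma}\label{lem:curve}
The reduced system has two independent velocities at some point, and it has no invariant algebraic curve.
\end{lemma}

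\begin{proof}
On the conic $\{\delta=0\}$ the input $g=0$, $s=1$ is admissible, and $\dot\delta=b_0\tau-b_1\xi$ is not identically zero. So this conic is not invariant.

Any other irreducible invariant curve projects onto an irreducible curve $\Gamma$ of the plane $\PP^2$ with coordinates $\omega=(\tau,\xi,\eta)$. Eliminating $s\delta$, we see that $\Gamma$ is invariant under
\[
\dot\omega=M_g\omega+\sigma\tau^2b,\qquad b=(b_0,0,b_1),
\]
where $\sigma=0$ in Case A, $Wg+\sigma\xi=0$ in Case B, and
\[
M_g\omega=(\alpha\xi+\beta\eta,\ \beta\tau+\ell\xi,\ \alpha\tau-\ell\eta)-\big((VJg)\xi+(Vg)\eta\big)b .
\]
Let $o=[0:0:1]$.

\medskip
\noindent\textbf{Case A.} The point $o$ has a single preimage in $\bar Q$, which lies on $\{\delta=0\}$. Near it, the inputs with $s=0$ give a field tangent to $\{\delta=0\}$. This field does not vanish at that point, where $Vg=0$ and hence $\dot\tau=Ug\ne0$. An invariant curve through the point would therefore contain the conic, so $o\notin\Gamma$. At nearby points of the conic, this field and the input $g=0$, $s=1$ give two independent velocities.

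Consequently, for a basis $g',g''$ of $\C^2$, the cubic form $\det(\omega,M_{g'}\omega,M_{g''}\omega)$ is not zero. It vanishes on $\Gamma$. It also vanishes at $o$, where the three $\xi$-components are zero. Since $o\notin\Gamma$, the curve $\Gamma$ is a smooth conic or a line.

Suppose that $\Gamma$ is a smooth conic. Each $M_g$ is then a scalar plus a skew map for the corresponding quadratic form, so $\frac13\operatorname{tr}M_g$ is an eigenvalue of $M_g$. Take $g=(-\mu_\perp,1)^\top$, so that $\beta=0$ and $\ell=\mu_\perp$. Put
\[
k=Vg=\frac{\mu_\parallel-\mu_\perp}{1+\mu_\parallel z},\qquad\text{so that } k\ne0 \text{ and } k>-\ell .
\]
The characteristic polynomial of $M_g$ is $(\lambda-\ell)\big(\lambda^2+(\ell+b_1k)\lambda+b_0\alpha k\big)$. At $\lambda=\frac13\operatorname{tr}M_g=-\frac13b_1k$ it equals
\[
k\,\big(\ell+\tfrac13b_1k\big)\Big(\tfrac13b_1\big(\ell+\tfrac23b_1k\big)-b_0\alpha\Big).
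\]
The last two factors are positive, by \eqref{eq:sign} and $0<b_1\le3/2$. This is a contradiction.

Suppose that $\Gamma$ is a line. It has an equation $h:=\eta+a\tau+a'\xi=0$, and $\dot h=(\Lambda g)h$ for some row $\Lambda$. Put $\pi=(1,0)$ and $d=ab_0+b_1$. Comparing the coefficients of $\eta$, $\tau$ and $\xi$ gives
\[
\Lambda=aU-dV+\pi,\qquad U(J+a')=a\Lambda,\qquad \Lambda(J-a')=\pi(J+a').
\]
If $J+a'$ is invertible, the last two equations give $U(J-a')=a\pi$. Subtracting this from the second gives $2a'U=a^2U-adV$, so $ad=0$. For $0\ne g\in\ker U$ we also get $\alpha=-a\ell$. As $\alpha\ne0$, we have $a\ne0$ and $d=0$. Then $b_0\alpha=b_1\ell$, contrary to \eqref{eq:key}.

If $J+a'$ is singular, then $(J+a')(J-a')=0$, because $J$ has zero trace. The last two equations give $a\pi(J+a')=0$ and $0=\pi(J+a')^2=2a'\pi(J+a')$. By \eqref{eq:J}, $\pi(J+a')\ne0$. Hence $a=a'=0$ and $UJ=0$, again contrary to \eqref{eq:key}.

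\medskip
\noindent\textbf{Case B.} Let $g_*$ span $\ker W$. Then $Ug_*\ne0$, and $g_*,\rho$ is a basis of $\C^2$. The curve $\Gamma$ is invariant under the two fields
\[
\Xi_1=M_{g_*}\omega,\qquad \Xi_2=\xi M_\rho\omega-(W\rho)\tau^2b .
\]
On the line $\{\xi=0\}$, $\Xi_1$ is transverse except at $o$. The field $\Xi_2$ is tangent to this line, and vanishes on it only at $o$ and $[b]$. The two fields are thus independent at the other points of the line, and $\Gamma$ can meet the line only at $o$ or $[b]$.

At $[b]$, the linearization of $\Xi_2$ on $\C^3/\C b$ is $y\mapsto\xi(y)M_\rho b+(W\rho)b_0^2\,y$. Therefore $\Xi_1$ and $[\Xi_1,\Xi_2]$ are independent at $[b]$, unless $M_gb\in\C b$ for some $g\ne0$. But
\[
M_gb\equiv(\beta b_1,\ \beta b_0,\ \alpha b_0-\ell b_1)\pmod{\C b},
\]
so this would force $\beta=0$ and $b_0\alpha=b_1\ell$, contrary to \eqref{eq:key}. Hence $[b]\notin\Gamma$.

At $o$, the field $\Xi_1$ has $\dot\tau=(U-b_0V)g_*$. This is not zero, because $\ker(U-b_0V)=\C\rho$. Near $o$, the curve $\Gamma$ must therefore be the trajectory of $\Xi_1$ through $o$. Since $Ug_*\ne0$, this trajectory meets $\{\xi=0\}$ with multiplicity exactly two. By B\'ezout's theorem $\Gamma$ is a conic, which in the chart $\xi=1$ reads
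\[
\eta=\chi\tau^2+a\tau+a',\qquad \chi\ne0 .
\]
In this chart $g$ is arbitrary, $s\delta=-VJg-(Vg)\eta-(Wg)\tau^2$, and
\[
\dot\tau=\alpha+\beta\eta+b_0s\delta-\tau(\beta\tau+\ell),\qquad
\dot\eta=\alpha\tau-2\ell\eta-\beta\tau\eta+b_1s\delta .
\]
Put $\Lambda=\chi V+W$. The coefficients of $\tau^3$ and $\tau^2$ in the identity $\dot\eta=(2\chi\tau+a)\dot\tau$ give
\[
b_0\Lambda=\big(\chi-\tfrac12\big)U,\qquad 2\chi a(U-b_0V)+\tfrac a2U+b_1\Lambda=0 .
\]
As $U,V$ are independent, we obtain in turn $a=0$, $\Lambda=0$ and $\chi=1/2$. Thus $V+2W=0$, contrary to \eqref{eq:VW}.
\end{proof}

\begin{lemma}\label{lem:four}
Outside a finite set of values of $[\tau:\xi:\eta:\delta]$, the system \eqref{eq:frame}--\eqref{eq:con} is bracket generating on $\bar Q\times Q^*$.
\end{lemma}

\begin{proof}
The set where the reduced system is not bracket generating is algebraic and invariant. By Lemma~\ref{lem:curve} it is finite. Remove it from $\bar Q$, together with the finite set of Lemma~\ref{lem:limit}. The remaining set $\bar Q^\circ$ is simply connected and is a single orbit of the reduced system.

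Let $G$ be the group of complex rotations preserving the line $\C\nu^*$. It is isomorphic to the affine group of $\C$. It acts simply transitively on the frames $(\nu,\nu',n)$, which identifies $Q^*$ with $G$. By \eqref{eq:move}, the system on $\bar Q^\circ\times G$ is invariant under left multiplication, and $(\ell,b_1s)$ are the components of the left-trivialized velocity in $G$.

An orbit $O$ projects onto $\bar Q^\circ$, and is a principal bundle over it with group $G_O=\{\gamma\in G:\gamma O=O\}$. This group is connected, because $O$ is connected and the base is simply connected.

Suppose that $\dim O<4$. Then $G_O$ lies in a connected subgroup $G'$ of dimension one. Such a subgroup consists of the translations of $\C$ or of the dilations about a point, so $G'\backslash G$ is $\C^*$ or $\C$. The orbit defines a holomorphic function $\bar Q^\circ\to G'\backslash G$. By Hartogs' theorem it extends to the compact surface $\bar Q$, and so it is constant.

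The frame thus stays in a single coset $G'\gamma_0$ along $O$. Hence $(\ell,s)$ satisfies one fixed nontrivial linear relation, for all admissible inputs at all points of $\bar Q^\circ$. The input $g=0$, $s=1$ on $\{\delta=0\}$ shows that this relation is $\ell=0$. But $g$ is arbitrary where $\xi\delta\ne0$, a contradiction.
\end{proof}

\subsection{Return to the swimmer}
The second half of the next proof is the trivial holonomy argument of Reeb \cite{reeb}, applied to a rational curve in a leaf; see \cite{bm} for the role of such curves in algebraic foliations.

\begin{lemma}\label{lem:lines}
Every invariant structure ignores $e_q$.
\end{lemma}

\begin{proof}
The quadric $\bar Q$ carries two families of lines, whose directions span its tangent planes. Fix one family. It suffices to show that its lines are tangent to the structure.

Take the reference values, a point $e\in Q^*$, and a line that avoids the finite set of Lemma~\ref{lem:four}. This line has a neighborhood $\PP^1\times\mathcal B$ in $\mathcal Y$, where $\mathcal B$ is a polydisc and the sets $\PP^1\times\{y\}$ are lines of the family. By Lemmas~\ref{lem:limit} and~\ref{lem:four} and compactness, we may shrink $\mathcal B$ so that, at all points with $\varepsilon=0$, $\Delta$ and its brackets span the tangent space of the variables $(e_q,e)$. Each line in $\{\varepsilon=0\}$ is then contained in an orbit of $\Delta$.

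\emph{Hypersurfaces.} Suppose that the closure of an invariant hypersurface is not a union of lines. Its projection along the lines is then dominant and proper, so it meets every line. Let $\mathcal Z$ be the closure in $\mathcal Y$ of the union of its copies in the slices $\varepsilon\ne0$. It is an invariant hypersurface with no component in $\{\varepsilon=0\}$. By compactness, $\mathcal Z$ meets every line of $(\PP^1\times\mathcal B)\cap\{\varepsilon=0\}$. By invariance it contains all of them. So it contains an open subset of $\{\varepsilon=0\}$, a contradiction.

\emph{Distributions.} The copies of the distribution in the slices define an involutive rational distribution $\mathcal D$ on $\mathcal Y$. It is regular outside its indeterminacy set $\mathcal I$, which has codimension at least two. The flows of sections of $\Delta$ preserve $\mathcal D$, and hence preserve $\mathcal I$. Within $\PP^1\times\mathcal B$, the set $\mathcal I\cap\{\varepsilon=0\}$ is therefore a union of lines, and it is a proper subset of $\{\varepsilon=0\}$.

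Choose a line in $\{\varepsilon=0\}$ that misses $\mathcal I$. Near it, $\mathcal D$ is a regular foliation containing $\Delta$ and its brackets, so the line lies in a leaf. Since the line is simply connected, a local submersion defining the foliation continues to a single-valued holomorphic submersion on a neighborhood of the line. This map is constant on all nearby lines, because they are compact. These lines are thus tangent to $\mathcal D$, including those with $\varepsilon\ne0$. By analytic continuation the same holds everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
In Case A this is Lemma~\ref{lem:lines}. In Case B the structure ignores $e_1$. Write $K=K_W+P_1K_V$, where $K_Ww=W\psi_2$ and $K_Vw=V\psi_2$. These two maps depend only on $e_2,\dots,e_N$, and they are generically invertible by \eqref{eq:inv}. A hypersurface contained in $\{\det K_W\det K_V=0\}$ is a component of this set, and so ignores $e_0$. We may therefore assume that both maps are invertible at a generic point of the structure.

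Take a covector annihilating the structure at such a point. It can be kept fixed while $e_1$ varies. Since $\dot e_0$ is a constant multiple of $Kw$, its value on $\Delta$ has the form $\zeta\cdot w+\zeta'\cdot Kw$. Here $\zeta,\zeta'$ are independent of $e_1$, and $\zeta'\in e_0^\perp$ represents its $e_0$-component up to a nonzero factor.

This value is zero whenever $Kw\cdot e_0=0$. Thus, for generic $e_1$, the vector $y=K^{-\top}\zeta$ lies in $-\zeta'+\C e_0$. It follows that
\[
(e_1\cdot y)\,K_V^\top e_1=\zeta-K_W^\top y
\]
lies in a fixed subspace of dimension at most two. Hence $e_1\cdot y=0$ for generic $e_1$. Then $y=K_W^{-\top}\zeta$ is independent of $e_1$, which forces $y=0$. Finally $\zeta'\in\C e_0\cap e_0^\perp=\{0\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}
Let $Y_{\rm s}\subset Y^\circ$ be the invariant algebraic set where $\Delta$ is not bracket generating. Let $S'$ be its set of real points, a subset of $\M'=\R^3\times(\Sph)^{N+1}$.

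\medskip
\noindent\textbf{Step 1: removing the links one by one.} Consider an invariant structure. If it is a hypersurface, assume that it has real points. By \eqref{eq:inv}, $K$ is invertible at its generic point.

By Proposition~\ref{prop}, the structure ignores $e_0$. As $e_0$ varies, the planes $K^{-1}(e_0^\perp)$ span $\C^3$. The structure induced on the variables $(x,e_1,\dots,e_N)$ is therefore tangent to the motions \eqref{eq:tail} for all $w$.

These motions include the control distribution of a shorter swimmer, with head direction $e_1$, links $e_2,\dots,e_N$, and rows $H=-(3,1)$, $C=(1,1)$. If $N\ge3$, we can apply Proposition~\ref{prop} again. By induction, the structure is pulled back from the variables $(x,e_{N-1},e_N)$, where it is tangent to all the motions \eqref{eq:tail} of the last two links.

By Appendix~A, these motions are bracket generating at every real point with $e_{N-1}\ne-e_N$. Applied to the rational distribution spanned by $\Delta$ and all its brackets, this shows that the latter has full rank. Hence $Y_{\rm s}\ne Y^\circ$.

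Suppose that $S'$ has codimension one. Then some component of the closure of $Y_{\rm s}$ is an invariant hypersurface whose real locus has codimension one. By the above, this locus is contained in $\{e_{N-1}=-e_N\}$, which has codimension two. This contradiction shows that $S'$ has codimension at least two.

\medskip
\noindent\textbf{Step 2: the roll.} The set $\M'\setminus S'$ is connected, so it is a single orbit. Over it, the dimension of $\Lie_{\p}\{\F_1,\F_2,\F_3\}$ is therefore constant, since it is constant along orbits and invariant under roll. It equals $2N+5$ or $2N+6$.

Suppose that it equals $2N+5$. We then have an involutive hyperplane field that is transverse to the roll and invariant under it. It is the kernel of a unique form $\vartheta+\varphi$, where $\vartheta=\Omega\cdot e_0$ and $\varphi$ is a $1$-form on $\M'\setminus S'$. Contracting the Frobenius condition with the generator of the roll gives $d\varphi=-d\vartheta$. Up to sign, $d\vartheta$ is the area form of $e_0\in\Sph$.

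The form $\varphi$ is determined by the equations $\varphi(f)=-\vartheta(f)$, where $f$ runs over the polynomial generators of $\Delta$ on $\M$ and their brackets. These equations have polynomial coefficients on $Y$. So $\varphi$ extends to a rational form that is regular on $Y^\circ\setminus Y_{\rm s}$.

Each polar hypersurface of $\varphi$ is a component of $\{\det K=0\}$ or of the closure of $Y_{\rm s}$. It ignores $e_0$, in the first case because $K$ does not depend on $e_0$, and in the second by Proposition~\ref{prop}. For generic real $(x,e_1,\dots,e_N)$, the form $\varphi$ is thus smooth on the whole sphere of directions $e_0$. The area form of this sphere would be exact, which is impossible. Hence the dimension is $2N+6$, and $S$ is the preimage of $S'$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}
\noindent\textbf{Item 4.} Let $\mathcal U\subset\M\setminus S$ be open and connected, and let $\p,\p'\in\mathcal U$. Apply the third item of Theorem~\ref{thm:classic} to $\pm\F_1,\pm\F_2,\pm\F_3$. Divide a time interval $[t_0,t_0+h]\subset[0,T]$ into $k$ equal parts, and use the control term $ks_jf_j/h$ on the $j$-th part.

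After rescaling time, the drift $\F_0+\F_{\rm ext}$ is multiplied by $h$. As $h\to0$, the endpoint map therefore converges in $C^1$ near $s^*$ to that of the driftless system, uniformly in $t_0$. By the implicit function theorem, $\p$ can be steered to $\p'$ within $\mathcal U$ in every sufficiently short time. The case $\p=\p'$ gives short loops, and by appending such loops we can make the transfer take any prescribed time.

Now divide $[0,T]$ into intervals on each of which $\p_{\rm ref}$ stays in an open ball of diameter less than $\varepsilon$. By Theorem~\ref{thm:rank}, the complement of $S$ in each ball is connected and dense. Choose a point outside $S$ in each intersection of consecutive balls. Join $\p_{\rm ref}(0)$, these points and $\p_{\rm ref}(T)$ in succession, within the corresponding balls and time intervals. This proves item 4.

\medskip
\noindent\textbf{Item 1.} Let $\mathcal F$ be the family of right-hand sides of \eqref{eq:sys} with $|B|\le1$. Define $\Sigma$ as the set of states whose $\mathcal F$-orbit is contained in $S$. It is an intersection of preimages of $S$ under diffeomorphisms, hence closed.

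If $\p\notin\Sigma$, then $S$ meets the orbit of $\p$ in a proper analytic subset, which has empty interior in the orbit. By Krener's theorem, $\p$ can be steered out of $S$ in an arbitrarily short time with $|B|\le1$. Applying the same theorem to $-\mathcal F$, we can reach $\p$ from outside $S$ in the same way. Use such short arcs at the two ends of $[0,T]$. In between, apply item 4 to a slight modification of $\p_{\rm ref}$ that joins them.

\medskip
\noindent\textbf{Items 2 and 3.} The set $\Sigma$ is the preimage of a compact subset of $(\Sph)^{N+1}$ that is invariant under the induced system and has empty interior. Let $\p\in\Sigma$. With $B=0$, the directions $(e_0,\dots,e_N)$ accumulate at a critical point of $\mathcal E$, with energy at most $\mathcal E(\p)$. The critical points are the collinear states, so $\Sigma$ contains such a state.

The linearization of the induced system at this state is not controllable, since otherwise its orbit would be open. By Appendix~B, the state is not straight, and so its energy is at least $2k_{\rm el}$. This proves item 2. By the same appendix, for almost every $(r,k^h_\perp)$ no such state exists, which proves item 3. \hfill$\blacksquare$

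\section{Conclusions}\label{sec:concl}
Under Assumption~\ref{ass}, the viscous coupling between the links transmits the two magnetic torques to all $2N+6$ degrees of freedom of the swimmer. With unconstrained three-dimensional fields, any continuous motion whose endpoints avoid the sets of Theorem~\ref{thm:main} can therefore be tracked, in a fluid at rest or in a background flow.

The proof gives no estimate of the required amplitude. For fast or accurate tracking, it may exceed the range in which the model is realistic. We have also not decided whether $S$, or $\Sigma$, is empty for all admissible parameters. Walls modify the control vector fields themselves and are not covered.

\section*{Appendices}

\subsection*{A. The last two links}
Write $e=e_N$ and $e'=e_{N-1}$. For constant $w\in\R^3$, equations \eqref{eq:tail} give the vector field
\[
f_w:\qquad \dot x=w,\qquad \dot e=-3(I-ee^\top)w,\qquad \dot e'=(I-e'e'^\top)\big(9w-(12+c)(w\cdot e)e\big).
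\]
Consider a point where $e=e'=a$. There $f_a$ is the translation along $a$. Subtracting this translation, which commutes with every $f_w$, leaves a field that vanishes at the point. In each direction orthogonal to $a$, its linearization in $(x,e,e')$ and the value of the corresponding transverse field $f_w$ are
\[
\begin{pmatrix}0&0&0\\0&3&0\\0&-12-c&3+c\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1\\-3\\9\end{pmatrix}.
\]
The Kalman determinant of this pair is $-108(c+3)^2\ne0$. Hence the fields $f_w$ are bracket generating wherever $e'$ is close to $e$.

From any point with $e'\ne-e$, the choice $w=-e$ keeps $e$ fixed and gives $\dot e'=(3+c)(I-e'e'^\top)e$, so that $e'\to e$. Since the rank is constant along orbits, it is full at all such points.

\subsection*{B. Linearization at collinear states}
We show that the linearization of the system induced on $(\Sph)^{N+1}$ is controllable at straight states, and at all collinear states for almost every $(r,k^h_\perp)$.

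The two transverse directions give identical uncoupled systems. In one of them, let $y_j$ be the displacement of $X^j$, let $\theta_0$ be the slope of the head, and let $\theta_j=(e_j\cdot e_0)(y_j-y_{j+1})$ be the slope of link $j$. Put $d=rk^h_\perp$ and $\varsigma_j=e_{j-1}\cdot e_j=\pm1$. The dissipation form and the Hessian of the energy are
\[
\mathcal G=d(y_1+r\theta_0)^2+r^3k_r\theta_0^2+6\int y^2,\qquad
\mathcal H=k_{\rm el}\sum_{j=1}^N\varsigma_j(\theta_{j-1}-\theta_j)^2,
\]
where $y$ is interpolated linearly along the flagellum. The input is a torque conjugate to $\theta_0$.

By the Hautus test, the system modulo translations is uncontrollable only if there is a real $Z=(\theta_0,y_1,\dots,y_{N+1})\ne0$ with
\[
\mathcal HZ=\lambda\mathcal GZ,\qquad \theta_0=0,\qquad dy_1+6\int y=0 .
\]
If $\lambda=0$, all slopes vanish, and the last condition gives $Z=0$. So $\lambda\ne0$.

Test the eigenvalue equation against the rigid rotation, about $X^j$, of the head and the first $j-1$ links. This shows that $k_{\rm el}\varsigma_j(\theta_{j-1}-\theta_j)$ is $\lambda$ times the moment about $X^j$ of the drag-weighted displacement of that part. For $j=1$ it reads
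\begin{equation}\label{eq:first}
-k_{\rm el}\varsigma_1\theta_1=\lambda\,d\,r\,y_1 .
\end{equation}
These relations determine $Z$ from $y_1$, so we may take $y_1=1$.

At a straight state $\lambda>0$ and all $\varsigma_j=1$. By induction the moments are positive, the slopes $\theta_j$ are negative, and the $y_j$ increase. This contradicts $dy_1+6\int y=0$.

At any collinear state, $y$ solves the eigenvalue problem for $\mathcal H$ and $\mathcal G$ restricted to $\{\theta_0=0\}$. For given $d$, this problem does not involve $r$. The eigenvalues that have an eigenvector with $y_1=0$ form a finite set independent of $d$. A given $\lambda\ne0$ has an eigenvector with $y_1=1$ for at most one $d$, since for two values $d,d'$ the symmetry of the forms gives $\lambda(d-d')=0$.

Hence, for all but finitely many $d$, each nonzero eigenvalue has at most one eigenvector with $y_1=1$. Each of these finitely many eigenvectors satisfies \eqref{eq:first} for at most one $r$. There are finitely many sign patterns $(\varsigma_j)$, so the exceptional pairs $(r,d)$ form a null set, and so do the exceptional pairs $(r,k^h_\perp)$.

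\end{document}
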